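# From Training Loss to Training Trajectory: Sharp Bounds for Adversarial Training in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Song and Cheng (2022) propose to judge whether adversarial training follows the trajectory of clean training by comparing final losses. Their justification covers isotropic Gaussian data under $\mathcal L_2$ attack. We determine how far it extends to arbitrary data and arbitrary attack norms, for squared-loss linear regression trained by gradient flow from zero. Suppose that the labels have mean square at most one, and that the minimal adversarial training loss exceeds the minimal clean training loss by at most $\gamma$. In every dimension $d\ge4$, the worst-case mean squared distance between the two sets of fitted values, over all data sets and all times, is of order

$$
g\cdot\min\Big\{d,\ \sqrt{\log(e/g)}\Big\},\qquad g=\min\{1,\chi^2\gamma\}.
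$$

Here $\chi$ is the distortion of the attack norm relative to the Euclidean norm, and the upper and lower bounds match up to absolute constants. Under $\mathcal L_2$ attack ($\chi^2=1$), the final loss therefore controls the whole trajectory with no assumption on the design, at an unavoidable square-root-logarithmic cost. Under $\mathcal L_\infty$ attack ($\chi^2=d$), a loss gap of $1/d$ is compatible with trajectories that are a constant distance apart.

## 1 Introduction

Adversarial training replaces each training sample with its worst-case perturbation of size $\epsilon$. At $\epsilon=0$ it is clean training, whose dynamics are much better understood. It is thus useful to know when the two procedures stay close throughout training.

Xing et al. (2022) suggest a simple diagnosis. They define the critical strength $\epsilon^*$ as the largest $\epsilon$ at which the minimal adversarial training loss is at most the testing loss of the clean model. They interpret $\epsilon\ll\epsilon^*$ as a sign that the two trajectories are similar. Their analysis concerns isotropic Gaussian linear regression under $\mathcal L_2$ attack, together with two-layer networks that behave like linear models. They then apply the diagnosis to image data, mostly under $\mathcal L_\infty$ attack.

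However, the diagnosis draws a conclusion about a whole path from one number measured at its end. Convexity gives this conclusion directly at late times, when both procedures have nearly minimized the clean loss. At earlier times the residuals are large, and the two objectives can differ by much more than their minimal values do.

This paper asks how far apart the trajectories can be when the final losses are close. We answer the question up to absolute constants for squared-loss linear regression under gradient flow from zero. Distance is measured by the mean squared difference of fitted values, and labels have mean square at most one.

**Contributions** Let $\gamma$ bound the gap between the two minimal training losses, let $\chi$ be the distortion of the attack norm, and put $g=\min\{1,\chi^2\gamma\}$.

- For every data set and every attack norm, the distance is $O(g\min\{d,\sqrt{\log(e/g)}\})$ at all times (Theorem 1). No condition on the spectrum, the noise or the sample size is needed.
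- This order is attained for every attack norm, every $d\ge4$ and every $\gamma$, even if the clean trajectory may be reparametrized in time (Theorem 2).
- At most times the distance is $O(\chi^2\gamma)$. The fraction of time during which it exceeds $\lambda\chi^2\gamma$ is exponentially small in $\lambda$ (Proposition 1).
- These results give the exact worst-case guarantee implied by $\epsilon\le\epsilon^*$ (Corollary 1). Under $\mathcal L_\infty$ attack, the diagnosis fails already for isotropic Gaussian data with $n=2d$ and a sparse coefficient (Proposition 2).

We do not treat finite step sizes or neural networks.

## 2 Other Related Works

**Adversarial Training** The closest work is Xing et al. (2022), which builds on the trajectory comparison of Xing et al. (2021) for well-conditioned Gaussian designs with $d\gg n$. Sabelli (2026) derives high-dimensional limits of streaming SGD for $\mathcal L_2$ adversarial training on Gaussian mixtures. Charles et al. (2019) and Li et al. (2019) study convergence and implicit bias on separable classification data. For the minimizer of the adversarial regression loss, Javanmard et al. (2020) give exact Gaussian asymptotics, and Ribeiro et al. (2023) relate it to ridge regression, the Lasso and minimum-norm interpolation. We are not aware of an earlier bound on the whole trajectory in terms of the final loss for arbitrary data, or of a corresponding lower bound.

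**Perturbed Gradient Flows** General stability bounds for convex optimization, e.g., Bassily et al. (2020), grow with the training time. Bounding fitted values uniformly in time is instead a question of maximal regularity in the supremum norm. This property fails for unbounded generators on Hilbert space (Baillon, 1980; see also Jacob et al., 2020). Our lower bound uses the classical mechanism behind that failure, which is to excite widely separated eigenvalues in successive time windows. In our problem the forcing is generated by the attack, and the main task is to determine how many windows an attack can use. We also borrow the maximal-term argument of Wiman–Valiron theory (Hayman, 1974), a blocking argument in the spirit of Young (1936), and the classical use of bounded mean oscillation in place of boundedness (John and Nirenberg, 1961).

## 3 Adversarial Training

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and let $y\in\mathbb R^n$ be the labels. On $\mathbb R^d$, $\|\cdot\|$ is the Euclidean norm. On $\mathbb R^n$ we use

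$$
\langle a,b\rangle_n=\frac1n\sum_i a_ib_i,\qquad \|a\|_n^2=\langle a,a\rangle_n,\qquad \|a\|_{1,n}=\frac1n\sum_i|a_i|.
$$

The adjoint of $X$ is $X^*=X^\top/n$. Put $H=X^*X$, and let $\kappa$ be the ratio of its largest to its smallest positive eigenvalue. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants.

The attack ranges over the ball of radius $\epsilon$ of an arbitrary norm, whose dual norm we denote by $N$. The adversarial training loss is the convex function (see, e.g., Ribeiro et al., 2023)

$$
\widehat R(\theta,\epsilon)=\frac1n\sum_{i=1}^n\big(|x_i^\top\theta-y_i|+\epsilon N(\theta)\big)^2 .
$$

The *distortion* of the attack norm is

$$
\chi=\frac{\max_{\|\theta\|=1}N(\theta)}{\min_{\|\theta\|=1}N(\theta)} .
$$

For $\mathcal L_p$ attack, $\chi^2=d^{|1-2/p|}$. The training trajectory is the unique solution of

$$
\theta_\epsilon'(t)\in-\tfrac12\,\partial_\theta\widehat R(\theta_\epsilon(t),\epsilon),\qquad\theta_\epsilon(0)=0 .
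$$

In particular, $\theta_0(t)$ is the clean trajectory. We compare the *loss gap* $G$ with the *trajectory gap* $D$:

$$
G(\epsilon)=\min_\theta\widehat R(\theta,\epsilon)-\min_\theta\widehat R(\theta,0),
$$

$$
D_t(\epsilon)=\|X\theta_\epsilon(t)-X\theta_0(t)\|_n^2,\qquad D(\epsilon)=\sup_{t\ge0}D_t(\epsilon).
$$

If all eigenvalues of $H$ have the same order, then $D_t$ is, up to scale and constants, the squared parameter distance used by Xing et al. (2022).

For data drawn from a distribution, let $\Delta$ be the clean testing loss minus the clean training loss of the minimum-norm least squares estimator. The critical strength of Xing et al. (2022) is

$$
\epsilon^*=\sup\{\epsilon:\ G(\epsilon)\le\Delta\}.
$$

## 4 Sharp Bounds in Linear Models

All proofs are in the appendix.

**Upper Bound** The loss gap controls the entire trajectory on every data set.

**Theorem 1.** *Consider any attack norm, any $X\neq0$, and any $y$ with $\|y\|_n\le1$. Let $\epsilon,\gamma>0$ satisfy $G(\epsilon)\le\gamma$, and put $g=\min\{1,\chi^2\gamma\}$. Then*

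$$
D(\epsilon)\le C\,g\,\min\Big\{\operatorname{rank}X,\ \log(e\kappa),\ \sqrt{\log(e/g)}\Big\}.
$$

**Lower Bound** There is no attack norm for which the dependence on $\gamma$, $\chi$ and $d$ can be improved.

**Theorem 2.** *Consider any $d\ge4$, any attack norm on $\mathbb R^d$, and any $\gamma>0$. Put $g=\min\{1,\chi^2\gamma\}$. There are a data set with $n\le2d$ and $\|y\|_n=1$, and a strength $\epsilon>0$, such that $G(\epsilon)\le\gamma$ and*

$$
D(\epsilon)\ \ge\ \inf_{t\ge0}\|X\theta_\epsilon(1)-X\theta_0(t)\|_n^2\ \ge\ c\,g\,\min\Big\{d,\ \sqrt{\log(e/g)}\Big\}.
$$

The infimum shows that the adversarial model is far from every point of the clean path. In the construction, $\operatorname{rank}X$ and $\log\kappa$ both have the order of the last minimum. Hence none of the three terms in Theorem 1 can be replaced by one of smaller order.

**Intuition** Take $\mathcal L_2$ attack and put $L=\log(1/g)$. The attack acts mainly as a label perturbation of size $\sqrt g$ whose signs are those of the current residuals. At time $T$, a direction with eigenvalue $\lambda$ remembers the perturbation from the last $1/\lambda$ units of time. Each scale of $T-t$ can therefore add order $g$ to $D_T$. About $L$ scales matter, which gives the easier bound $gL$.

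To use a new scale, however, the residuals must change sign. Clean residuals are analytic in time. Sign changes at distances $e^{-1},\dots,e^{-m}$ from $T$ shrink them to size $e^{-\Theta(m^2)}$, which reaches $\sqrt g$ when $m$ is of order $\sqrt L$. Theorem 2 realizes this many scales. On finer scales the signs are decided by the deviation itself, and the main step in Theorem 1 is to show that this feedback cannot enlarge its order.

**Typical Times** The extra factor in Theorem 2 appears only during short excursions.

**Proposition 1.** *For any data and attack norm, let $\epsilon,\gamma>0$ satisfy $G(\epsilon)\le\gamma$. For all $T>0$ and $\lambda\ge0$,*

$$
\frac1T\,\Big|\big\{t\in[0,T]:D_t(\epsilon)>\lambda\chi^2\gamma\big\}\Big|\le Ce^{-c\lambda}.
$$

**Remark 1.** *The reverse inequality $G\lesssim D$ is false. Take $d=1$, $N(\theta)=|\theta|$, $x_1=x_2=1$, $y=(0,1)$ and $\epsilon<1$. The flow is $\theta'=(1-\epsilon)/2-(1+\epsilon^2)\theta$, so $D(\epsilon)=O(\epsilon^2)$, whereas $G(\epsilon)=\epsilon/(2+2\epsilon^2)$.*

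## 5 What Can We Conclude If $\epsilon\le\epsilon^*$?

Write $\Phi(\gamma)=g\min\{d,\sqrt{\log(e/g)}\}$ with $g=\min\{1,\chi^2\gamma\}$.

**Corollary 1.** *Fix an attack norm on $\mathbb R^d$.*

- *If $\|y\|_n\le1$, $\Delta>0$ and $0<\epsilon\le\epsilon^*$, then $D(\epsilon)\le C\Phi(\Delta)$.*
- *Let $d\ge4$ and $\gamma>0$. For every sufficiently large $n$, there is a distribution such that, with probability at least $0.99$ over $n$ i.i.d. samples, $\|y\|_n\le1$, $\Delta=\gamma$, and $D(\epsilon)\ge c\Phi(\Delta)$ for some $\epsilon\le\epsilon^*$.*

The distribution in the second part is artificial. The loss of a factor $d$ under $\mathcal L_\infty$ attack also occurs in the Gaussian model.

**Proposition 2.** *Let $x_i\sim\mathcal N(0,I_d)$, and let $y_i$ be the first coordinate of $x_i$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\in(0,1]$ may depend on $d$. Take $n=2d$ i.i.d. samples and $\mathcal L_\infty$ attack. With probability tending to 1 as $d\to\infty$,*

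$$
\sigma^2\le\Delta\le2\sigma^2,\qquad\epsilon^*\ge0.4\,\sigma,\qquad D(\epsilon)\ge c\min\{1,d\epsilon^2\}\ \text{ for all }\epsilon>0 .
$$

Thus $D$ reaches the order of $\Delta$ at strength $\sigma/\sqrt d$, which is smaller than $\epsilon^*$ by a factor of order at least $\sqrt d$. For $\sigma=d^{-1/4}$ and $\epsilon=d^{-1/2}$, both $\epsilon/\epsilon^*$ and $\Delta$ tend to zero, while the trajectory gap stays bounded below. This does not contradict the theorems of Xing et al. (2022), which concern $\mathcal L_2$ attack. It shows that their diagnosis does not carry over unchanged to $\mathcal L_\infty$ attack.

## 6 Conclusion

For linear regression under gradient flow from zero, we found the optimal worst-case relation between the final loss gap and the trajectory gap. The loss-based diagnosis has a distribution-free justification under $\mathcal L_2$ attack, up to a necessary square-root-logarithmic factor. For other attacks, the loss gap must first be multiplied by the squared distortion of the norm. Finding the corresponding relation for finite step sizes, or for classification losses, is left for future work.

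---

The appendix has two sections. Section A derives the equation for the difference of the two trajectories. Section B proves the results in the order in which they were stated.

## A Preliminaries

After rescaling $N$ and $\epsilon$, we assume $\min_{\|\theta\|=1}N(\theta)=1$. Thus $\|\theta\|\le N(\theta)\le\chi\|\theta\|$. Multiplying $y$ by $a>0$ multiplies both trajectories by $a$, and multiplies $G$ and $D_t$ by $a^2$.

We use the following facts (Brézis, 1973, Theorems 3.1 and 3.2). For a finite convex function $F$, the flow $\theta'\in-\partial F(\theta)$ from zero has a unique Lipschitz solution. Its right derivative exists and satisfies the inclusion at every time, and has nonincreasing norm. Moreover, $F(\theta(s))-F(\theta(t))=\int_s^t\|\theta'\|^2$ for $s\le t$.

Take $F=\widehat R(\cdot,\epsilon)/2$ with $\epsilon\ge0$, and let $\widehat\theta$ be a minimizer. Convexity gives $\frac{d}{dt}\frac12\|\theta-v\|^2\le F(v)-F(\theta)$ for every $v$. Hence

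$$
\widehat R(\theta_\epsilon(t),\epsilon)\le\widehat R(v,\epsilon)+\|v\|^2/t,\qquad\|\theta_\epsilon(t)\|\le2\|\widehat\theta\|. \tag{1}
$$

The energy identity on $[t/2,t]$ and on $[0,t]$ then gives

$$
\|\theta_\epsilon'(t)\|\le\min\Big\{\frac{\sqrt2\,\|\widehat\theta\|}{t},\ \frac{\|y\|_n}{\sqrt{t}}\Big\},\qquad\|\theta_\epsilon(t)\|\le\sqrt t\,\|y\|_n. \tag{2}
$$

Define

$$
w=\theta_\epsilon-\theta_0,\qquad z=Xw,\qquad\rho=\epsilon N(\theta_\epsilon),\qquad \bar r=X\theta_0-y,\qquad r=\bar r+z .
$$

Then $D_t=\|z(t)\|_n^2$, and $\bar r(t)=-e^{-tK}y$ with $K=XX^*$. The chain and sum rules for subdifferentials give

$$
w'=-Hw-X^*u+f,\qquad u=\rho\,\xi,\qquad f=-\epsilon\big(\|r\|_{1,n}+\rho\big)\zeta . \tag{3}
$$

Here $\xi_i(t)\in[-1,1]$ is a subgradient of $|\cdot|$ at $r_i(t)$, and $\zeta(t)\in\partial N(\theta_\epsilon(t))$, both chosen measurably. Note that $\|\zeta\|\le\chi$. Since $\|e^{-sH}X^*\|_{\rm op}\le s^{-1/2}$, variation of constants yields

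$$
\|w(t)\|\le\int_0^t\Big(\frac{\rho(s)}{\sqrt{t-s}}+\|f(s)\|\Big)ds. \tag{4}
$$

## B Proofs

### B.1 Theorem 1

We first prove four lemmas. In all of them, $\epsilon>0$ and $y$ is scaled so that $\chi^2G(\epsilon)\le1$. Let $B=\|\widehat\theta\|$ for a minimizer $\widehat\theta$ of $\widehat R(\cdot,\epsilon)$. Let $L\ge9$ be an integer with $\|y\|_n^2\le e^L$.

**Lemma 1.** *For $t\ge B^2$ we have $\|z(t)\|_n^2\le8$. For $0<t\le B^2$ and $s\in[t/2,t]$,*

$$
\rho(t)\le2,\qquad\|f(t)\|\le6/\sqrt t,\qquad|\rho(s)-\rho(t)|\le3(t-s)/t .
$$

*Proof of Lemma 1.* Let $\Pi$ be the projection onto the range of $X$, and let $\widehat r=X\widehat\theta-y$. Then

$$
G(\epsilon)=\|X\widehat\theta-\Pi y\|_n^2+2\epsilon N(\widehat\theta)\|\widehat r\|_{1,n}+\epsilon^2N(\widehat\theta)^2. \tag{5}
$$

Apply (1) to both flows with $v=\widehat\theta$, and use $\widehat R(\cdot,0)\le\widehat R(\cdot,\epsilon)$. This gives

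$$
\|X\theta_\epsilon(t)-\Pi y\|_n^2\le1+B^2/t,\qquad\|X\theta_0(t)-\Pi y\|_n^2\le1+B^2/t,
$$

which proves the first claim.

Now suppose $B>0$. By (5), $\epsilon\chi\le1/B$ and $\epsilon\chi\|\widehat r\|_{1,n}\le1/(2B)$. The claims about $\rho$ follow from (1) and (2). Also, $\|r(t)-\widehat r\|_n\le2+B/\sqrt t$. Therefore

$$
\|f(t)\|\le\epsilon\chi\Big(\|\widehat r\|_{1,n}+4+\frac B{\sqrt t}\Big)\le\frac{4.5}B+\frac1{\sqrt t}\le\frac6{\sqrt t}.\qquad\square
$$

Fix $T\in(0,B^2]$. For real $\ell\ge1$, put $\tau=Te^{-\ell}$, and let $A_\ell$ denote the time average over $[T-\tau,T]$. Let $P_\ell$ and $Q_\lambda$ be the spectral projections of $H$ onto $[0,1/\tau]$ and $(\lambda,2\lambda]$, respectively. Define

$$
\bar z_\ell=XP_\ell\,w(T).
$$

Increments of $\bar z_\ell$ over non-overlapping intervals of $\ell$ are orthogonal.

**Lemma 2.** *For $\ell\ge1$, $\lambda>0$ and $s,t\in[T-\tau,T]$, the following hold.*

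*(a) $\|XQ_\lambda w(T)\|_n\lesssim1$, $\ \|\bar z_\ell\|_n^2\lesssim\ell$, and $\int_0^T\|z\|_n^2\lesssim T$.*

*(b) $\|w(s)-w(t)\|\lesssim\sqrt\tau$.*

*(c) $A_\ell\|z-\bar z_\ell\|_n^2\lesssim1$, and $\|z(s)\|_n^2=\|\bar z_\ell\|_n^2+\|z(s)-\bar z_\ell\|_n^2+O(1)$.*

*(d) $\|z(T)-\bar z_L\|_n\lesssim1$. Consequently, $\|z\|_n^2\lesssim L$ on $[0,B^2]$.*

*Proof of Lemma 2.* (a) By (3) and Lemma 1, for every $t\le T$,

$$
\|Q_\lambda w(t)\|\le\int_0^te^{-\lambda(t-s)}\big(2\sqrt{2\lambda}+6s^{-1/2}\big)ds\lesssim\lambda^{-1/2}. \tag{6}
$$

This gives the first bound. By (4), $\|w(t)\|\le16\sqrt t$. Hence eigenvalues at most $1/T$ contribute $O(1)$ to $\|\bar z_\ell\|_n^2$. The remaining eigenvalues up to $1/\tau$ lie in $O(\ell)$ dyadic intervals, which gives the second bound. For the third, integrate

$$
\tfrac d{dt}\|w\|^2=-2\|z\|_n^2-2\langle u,z\rangle_n+2f^\top w\le-\|z\|_n^2+C .
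$$

(b) Write $w_+=(I-P_\ell)w$. Summing (6) over dyadic intervals gives, on $[0,T]$,

$$
\|w_+\|\lesssim\sqrt\tau,\qquad\|HP_\ell w\|\lesssim\tau^{-1/2}. \tag{7}
$$

On $[T-\tau,T]$ we also have $\|P_\ell X^*u\|+\|f\|\lesssim\tau^{-1/2}$. Thus $\|P_\ell w'\|\lesssim\tau^{-1/2}$ there, and (b) follows.

(c) Decompose

$$
z(s)-\bar z_\ell=XP_\ell(w(s)-w(T))+Xw_+(s).
$$

The first term has norm $O(1)$ by (b). As in (a), $\frac d{dt}\|w_+\|^2\le-\|Xw_+\|_n^2+C$ on $[T-\tau,T]$. Integrating and using (7) gives $A_\ell\|Xw_+\|_n^2\lesssim1$. The second claim follows from

$$
|\langle\bar z_\ell,z(s)-\bar z_\ell\rangle_n|\le\|HP_\ell w(T)\|\,\|w(s)-P_\ell w(T)\|\lesssim1 .
$$

(d) Take $\ell=L$, and take the inner product of (3) at time $T$ with $w_+(T)$. Since $\|w_+\|\le\sqrt\tau\,\|Xw_+\|_n$, we obtain

$$
\|Xw_+(T)\|_n\le2+\sqrt\tau\big(\|f(T)\|+\|w'(T)\|\big)\lesssim1+e^{-L/2}\|y\|_n\lesssim1,
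$$

where (2) was applied to both flows. The last claim follows from (a), because $T$ is arbitrary. $\square$

The next lemma shows that few clean residuals change their behavior on fine scales. For integers $j\ge3$, let

$$
I_j=\{T-Te^{-\ell}:\ j\le\ell<j+1\}.
$$

**Lemma 3.** *Each pair $(i,j)$ with $i\le n$ and $j\ge3$ can be given a type in $\{+,-,0,?\}$ with the following properties.*

- *Type $\pm$ implies $\pm\bar r_i\ge L^2$ on $I_j$. Type $0$ implies $|\bar r_i-\bar r_i(T)|\le L^{-3}$ on $I_j$.*
- *If neither $(i,j)$ nor $(i,j+1)$ has type $?$, then their types agree.*
- *Let $p_j$ be the fraction of indices $i$ for which $(i,j)$ or $(i,j+1)$ has type $?$. For every integer $J\ge3$,*

$$
\sum_{j\ge J}p_j\lesssim L/J+\log L. \tag{8}
$$

*Proof of Lemma 3.* Expand

$$
\bar r(T-Te^{-\ell})=\sum_{k\ge0}a_ke^{-k\ell},\qquad a_k=-\frac{(TK)^k}{k!}e^{-TK}y .
$$

In an eigenbasis of $K$, the multipliers are Poisson probabilities, so $\sum_k\|a_k\|_n^2\le\|y\|_n^2$. Put $M_i=(1+\sum_ka_{k,i}^2)^{1/2}$. Jensen's inequality gives $\frac1n\sum_i\log M_i\le L$.

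Fix $i$, and let $\mu(\ell)=\max_k|a_{k,i}|e^{-k\ell}$, which is nonincreasing. Let $j_*\in\{1,2,\dots,\infty\}$ be the first positive integer with $\mu(j_*)<2L^2$. For $1\le j<j_*$, let $\nu(j)$ be the smallest index attaining $\mu(j)$. Then $\nu$ is nonincreasing. Since $M_ie^{-j\nu(j)}\ge\mu(j)\ge1$, we have $\nu(j)\le(\log M_i)/j$.

Suppose $j+3<j_*$ and $\nu(j-2)=\nu(j+3)=k$. Let $\ell\in[j,j+1]$. Comparing terms at $j-2$ when $k'>k$, and at $j+3$ when $k'<k$, gives

$$
|a_{k',i}|e^{-k'\ell}\le e^{-2|k'-k|}\,|a_{k,i}|e^{-k\ell}.
$$

The factors $e^{-2|k'-k|}$ sum to at most $2/(e^2-1)<1/2$ over $k'\ne k$. Also, $|a_{k,i}|e^{-k\ell}\ge\mu(j+3)\ge2L^2$. We may therefore give $(i,j)$ the type $\operatorname{sgn}(a_{k,i})$.

Suppose instead that $j\ge j_*+\log(4L^5)$. On $I_j$,

$$
|\bar r_i-\bar r_i(T)|\le2L^2\sum_{k\ge1}e^{-k(j-j_*)}\le L^{-3},
$$

and we assign type $0$. All other pairs receive type $?$. The first two properties follow from these definitions.

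Each drop of $\nu$ causes at most five pairs of type $?$. The range $j_*-3\le j<j_*+\log(4L^5)$ contains $O(\log L)$ more. The number of drops from $J-2$ onward is at most $(\log M_i)/(J-2)$. Averaging over $i$ proves (8). $\square$

Put $\tilde p_j=\sum_{k\ge j}e^{j-k}p_k$. Then $\tilde p_j\ge p_j$, and (8) also holds for $\tilde p$. The next lemma is the main step. A long block of scales contributes only $O(1)$ unless types change often within it.

**Lemma 4.** *For integers $a\ge3$ and $1\le q\le\sqrt L$,*

$$
\|\bar z_{a+q^2}-\bar z_a\|_n^2\lesssim1+q\sum_{j=a}^{a+q^2-1}\tilde p_j .
$$

*Proof of Lemma 4.* **Step 1, a potential that does not depend on time.** For $j\ge3$ and $v\in\mathbb R^n$, define

$$
\Psi_j(v)=\frac{\rho(T)}n\sum_i\psi_{ij}(v_i)+\text{const},\qquad
\psi_{ij}(b)=\begin{cases}\pm b&\text{if }(i,j)\text{ has type }\pm,\\ |\bar r_i(T)+b|&\text{if it has type }0,\\0&\text{if it has type }?.\end{cases}
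$$

Choose the constant so that $\Psi_j(\bar z_a)=0$. With respect to $\|\cdot\|_n$, the function $\Psi_j$ is 2-Lipschitz. The difference $\Psi_{j+q}-\Psi_j$ is Lipschitz with constant $4(p_j+\dots+p_{j+q-1})^{1/2}$.

Let $s\in I_k$ with $k\ge j$. Call $i$ *good* if none of $(i,j),\dots,(i,k)$ has type $?$ and $|z_i(s)|<L^2$. By Lemma 2(d) and Markov's inequality, the fraction of other indices is at most $p_j+\dots+p_k+CL^{-3}$.

For a good index of type $\pm$, we have $\xi_i(s)=\pm1$. For a good index of type $0$, the number $\xi_i(s)$ is a subgradient of $|\bar r_i(s)+\cdot|$ at $z_i(s)$, and this function is uniformly within $L^{-3}$ of $\psi_{ij}$. In both cases,

$$
\xi_i(s)(z_i(s)-v_i)\ge\psi_{ij}(z_i(s))-\psi_{ij}(v_i)-2L^{-3}.
$$

For every other index, the same inequality holds with $2|z_i(s)-v_i|$ in place of $2L^{-3}$. Multiply by $\rho(T)$, average over $i$, and apply Cauchy–Schwarz. Replacing $\rho(T)\xi(s)$ by $u(s)$ with the help of Lemma 1 gives

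$$
\langle u(s),z(s)-v\rangle_n\ge\Psi_j(z(s))-\Psi_j(v)-\delta(s)\|z(s)-v\|_n-4L^{-3},
$$

where

$$
\delta(s)^2\lesssim p_j+\dots+p_k+L^{-3}+(1-s/T)^2 .
$$

Let $E_j(v)=\frac12\|v\|_n^2+\Psi_j(v)$. Add the identity $\langle z,z-v\rangle_n=\frac12\|z\|_n^2-\frac12\|v\|_n^2+\frac12\|z-v\|_n^2$ and complete the square. We obtain

$$
E_j(z(s))-E_j(v)\le\langle z(s)+u(s),z(s)-v\rangle_n+\tfrac12\delta(s)^2+4L^{-3}. \tag{9}
$$

**Step 2, the averaged energy is almost decreasing.** Let $\ell\in[j,j+q]$ and $t=T-Te^{-\ell}$. By (3),

$$
0\le\tfrac12\|w(T)-w(t)\|^2=\int_t^T\Big(f(s)^\top(w(s)-w(t))-\langle z(s)+u(s),z(s)-z(t)\rangle_n\Big)ds .
$$

Lemmas 1 and 2(b) then give $A_\ell\langle z+u,z-z(t)\rangle_n\le Ce^{-\ell/2}$. Direct differentiation shows that

$$
\frac d{d\ell}A_\ell E_j(z)=A_\ell E_j(z)-E_j(z(t)).
$$

Now average (9) with $v=z(t)$. The set $\bigcup_{k'\ge k}I_{k'}$ has weight $\min\{1,e^{\ell-k}\}$ under $A_\ell$, and

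$$
\sum_{k\ge j}p_k\min\{1,e^{\ell-k}\}\le e\sum_{k=j}^{j+q-1}\tilde p_k .
$$

Integrating over $\ell\in[j,j+q]$ therefore yields

$$
A_{j+q}E_j(z)-A_jE_j(z)\le C\Big(e^{-j/2}+qL^{-3}+q\sum_{k=j}^{j+q-1}\tilde p_k\Big). \tag{10}
$$

**Step 3, changing the potential $q$ times.** For $h=0,\dots,q$, put $j_h=a+hq$ and

$$
V_h=A_{j_h}\|z-\bar z_a\|_n^2,\qquad U_h=A_{j_h}E_{j_h}(z)-\tfrac12\|\bar z_a\|_n^2,\qquad V=\max_hV_h .
$$

For $h<q$, put $S_h=\sum_{k=j_h}^{j_{h+1}-1}\tilde p_k$, and let $S=\sum_hS_h$.

Lemma 2(c) at $\ell=a$ gives $V_0\lesssim1$ and $|U_h-V_h/2|\le C+2\sqrt{V_h}$. In particular, $U_0\le C$. By (10) and the Lipschitz bound on $\Psi_{j_{h+1}}-\Psi_{j_h}$, which vanishes at $\bar z_a$,

$$
U_{h+1}-U_h\le C\big(e^{-j_h/2}+qL^{-3}+qS_h\big)+4\sqrt{S_hV}.
$$

Sum these inequalities up to an index attaining $V$. Since $q^2\le L$ and $\sum_h\sqrt{S_h}\le\sqrt{qS}$,

$$
V/2\le C(1+qS)+\big(2+4\sqrt{qS}\big)\sqrt V .
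$$

Hence $V\lesssim1+qS$. Finally, Lemma 2(c) at $\ell=a+q^2$ gives $\|\bar z_{a+q^2}-\bar z_a\|_n^2\le2V_q+C$. $\square$

*Proof of Theorem 1.* Both flows decrease their losses, so both residual vectors have norm at most $\|y\|_n\le1$. Thus $D\le4$, which settles the case $g=1$.

Otherwise, divide $y$ by $\sqrt g$ and take $L=9+\lceil\log(1/g)\rceil$. By Lemma 1, it suffices to bound $\|z(T)\|_n^2$ for $0<T\le B^2$. The positive spectrum of $H$ meets $O(\min\{\operatorname{rank}X,\log(e\kappa)\})$ dyadic intervals. Lemma 2(a) therefore gives the first two bounds.

For the third, let $M=\lceil\sqrt L\rceil\ge3$. For each integer $k\ge0$ with $3^kM<L$, cover $[3^kM,3^{k+1}M]$ by $\lceil2M(3/4)^k\rceil$ consecutive blocks of length $4^k$, starting at $3^kM$. Since $3^k<\sqrt L$, we have $2^k\le L^{1/3}$. Apply Lemma 4 to each block with $q=2^k$. Orthogonality and (8) give

$$
\|\bar z_L-\bar z_M\|_n^2\lesssim\sum_k\Big[M\Big(\frac34\Big)^k+1+2^k\Big(\frac L{3^kM}+\log L\Big)\Big]\lesssim\sqrt L+L^{1/3}\log L\lesssim\sqrt L .
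$$

By Lemma 2, $\|\bar z_M\|_n^2\lesssim\sqrt L$ and $\|z(T)-\bar z_L\|_n^2\lesssim1$. Hence $\|z(T)\|_n^2\lesssim\sqrt L$. Undoing the scaling completes the proof. $\square$

### B.2 Theorem 2

**Lemma 5.** *There is an absolute constant $C_0\ge3$ with the following property. Let $m\ge2$ be a power of two with $2m\le d$, and fix any attack norm. There is a data set with $n=4m$, $\|y\|_n=1$, $\operatorname{rank}X=2m$ and $\kappa=10^{16m}$ such that, whenever $0<\eta:=\epsilon\chi\le e^{-C_0m^2}$,*

$$
G(\epsilon)\le\epsilon^2,\qquad\inf_{t\ge0}\|X\theta_\epsilon(1)-X\theta_0(t)\|_n^2\ge m(\eta/500)^2 .
$$

*Moreover, $y=X\theta_\infty$ for a vector $\theta_\infty$ with $N(\theta_\infty)\le1$.*

*Proof of Lemma 5.* **Step 1, sign patterns.** Let $(h_{ij})$ be an $m\times m$ Hadamard matrix with columns $h_j$, and let $R=10^4$. Define

$$
\lambda_j=R^{4j},\qquad W_j=\{s:\ R^{-1}\le\lambda_j(1-s)\le R\}\subset[0,1]\qquad(1\le j\le m).
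$$

For $j<m$, the time $t_j=1-R^{-4j-2}$ separates $W_j$ from $W_{j+1}$. It is at distance at least $R^{-4m}$ from every window. For $i\le m$, put

$$
\varphi_i(t)=h_{i1}\,e^{-t}\prod_{j<m:\ h_{ij}\ne h_{i,j+1}}\big(e^{-t/m}-e^{-t_j/m}\big).
$$

On $W_j$, this function has sign $h_{ij}$. Each factor in the product has absolute value at least $R^{-4m}/(em)$ there. Consequently,

$$
h_{ij}\,\varphi_i(s)\ge e^{-Cm^2}\qquad(s\in W_j). \tag{11}
$$

Expanding the products gives $\varphi(t)=\sum_{k=0}^{m-1}b_ke^{-\alpha_kt}$, where $\alpha_k=1+k/m$. The entries of each $b_k\in\mathbb R^m$ are at most $2^m$ in absolute value.

**Step 2, the data.** Let $b$ be the matrix with columns $b_k$, and put $\Lambda^2=6m^24^m$. Then $\Lambda^2I-6b^\top b$ is positive semidefinite. Let $b_k'$ be the columns of its symmetric square root. In $\mathbb R^{4m}$, define

$$
\beta_k=\frac{\sqrt n}\Lambda\,(b_k,\ b_k,\ -2b_k,\ b_k'),\qquad v_j=\frac2{\sqrt3}\,(h_j,\ h_j,\ h_j,\ 0).
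$$

These $2m$ vectors are orthonormal for $\langle\cdot,\cdot\rangle_n$. For an orthonormal family $\{a_k\}\cup\{a_j'\}$ in $\mathbb R^d$, to be chosen in Step 3, set

$$
X=\sum_k\sqrt{\alpha_k}\,\beta_ka_k^\top+\sum_j\sqrt{\lambda_j}\,v_j(a_j')^\top,\qquad y=-\frac1{\sqrt m}\sum_k\beta_k .
$$

The vector $\theta_\infty=-m^{-1/2}\sum_k\alpha_k^{-1/2}a_k$ satisfies $X\theta_\infty=y$ and $\|\theta_\infty\|\le1$.

The clean trajectory is $\theta_0(t)=(I-e^{-tH})\theta_\infty$. Its speed is at most $\sqrt2$, and $X\theta_0(t)$ is orthogonal to every $v_j$ at all times. The first $3m$ coordinates of $\bar r(t)$ are

$$
\tfrac2\Lambda\big(\varphi(t),\ \varphi(t),\ -2\varphi(t)\big). \tag{12}
$$

**Step 3, orientation.** The distance $\delta$ from $\theta_0(1)$ to the line $\mathbb R\theta_\infty$ does not depend on the orthonormal family. For $k<m/2$ we have $e^{-\alpha_k}-e^{-\alpha_{k+m/2}}\ge0.08$. Pairing these indices gives

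$$
\delta^2=\min_{s\in\mathbb R}\frac1m\sum_k\frac{(s-e^{-\alpha_k})^2}{\alpha_k}\ge\frac{0.08^2}8\ge\frac1{40^2}.
$$

Choose a unit vector $p$ with $N(p)=1$. Let $p'$ maximize $N$ over unit vectors orthogonal to $p$. The triangle inequality gives $\chi\le1+N(p')\le2N(p')$.

Orient the family so that $\theta_\infty$ is a positive multiple of $p$ and $\theta_0(1)=sp\pm\delta p'$, where $s$ is fixed and either sign can be arranged. Since

$$
N(sp+\delta p')+N(sp-\delta p')\ge2\delta N(p'),
$$

one of the two signs gives

$$
N(\theta_\infty)\le1,\qquad N(\theta_0(1))\ge\chi/80. \tag{13}
$$

In particular, $G(\epsilon)\le\widehat R(\theta_\infty,\epsilon)\le\epsilon^2$.

**Step 4, the adversarial trajectory.** On $[0,1]$, (2) gives $\rho\le\eta$. Also, $\|r\|_{1,n}+\rho\le\widehat R(\theta_\epsilon,\epsilon)^{1/2}\le1$, so $\|f\|\le\eta$. By (4), $\|w\|\le3\eta$, and therefore

$$
\max_i|z_i|\le3\eta\sqrt{n\lambda_m}\le e^{Cm}\eta .
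$$

Take $C_0$ large. By (11) and (12), the first $3m$ coordinates of $r$ and $\bar r$ then have the same strict signs on every window. On $W_j$, those coordinates of $\xi$ equal $(h_j,h_j,-h_j)$. Together with (13), this gives, on $W_j$,

$$
\langle v_j,\xi\rangle_n=\frac1{2\sqrt3}\ge\frac14,\qquad\rho\ge\eta\Big(\frac1{80}-\sqrt2R^{-3}-3\eta\Big)\ge\frac\eta{100}.
$$

Projecting (3) onto $a_j'$ and solving gives

$$
-\langle v_j,z(1)\rangle_n=\int_0^1\lambda_je^{-\lambda_j(1-s)}\Big(\rho(s)\langle v_j,\xi(s)\rangle_n-\lambda_j^{-1/2}f(s)^\top a_j'\Big)ds .
$$

The kernel has total mass at most one. Its mass on $W_j$ is $e^{-1/R}-e^{-R}\ge1-2/R$. Hence

$$
-\langle v_j,z(1)\rangle_n\ge\eta\Big(\frac{1-2/R}{400}-\frac2R-\frac1{R^2}\Big)\ge\frac\eta{500}.
$$

The $v_j$ are orthonormal and are orthogonal to $X\theta_0(t)$ for every $t$. Summing the squares over $j$ proves the lemma. $\square$

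*Proof of Theorem 2.* Put $\eta^2=\min\{g,e^{-8C_0}\}$ and $\epsilon=\eta/\chi$. Let $m$ be the largest power of two with $2m\le d$ and $\eta\le e^{-C_0m^2}$. Then $m\ge2$, and maximality gives $m\gtrsim\min\{d,\sqrt{\log(e/g)}\}$. Since $\eta^2\gtrsim g$ and $\epsilon^2\le\gamma$, Lemma 5 proves the theorem. $\square$

### B.3 Proposition 1

We use the inequality of John and Nirenberg (1961) in the following form. Let $\phi$ be integrable on an interval $I$. Suppose that on every subinterval, the mean absolute deviation of $\phi$ from some constant is at most one. Then the fraction of $I$ on which $\phi$ differs from its mean over $I$ by more than $\lambda$ is at most $Ce^{-c\lambda}$.

*Proof of Proposition 1.* Scale $y$ so that $\chi^2\gamma=1$. By Lemma 1, $D_t\le8$ for $t\ge B^2$. It thus suffices to treat $T\le B^2$.

Consider a subinterval $[t-\tau,t]\subset[0,T]$, and apply Lemma 2 with endpoint $t$. If $\tau\le t/e$, part (c) shows that $\|z\|_n^2$ has mean absolute deviation $O(1)$ from a constant on this subinterval. If $\tau>t/e$, part (a) shows the same with the constant zero. Part (a) also bounds the mean of $\|z\|_n^2$ over $[0,T]$. The John–Nirenberg inequality gives the claim. $\square$

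### B.4 Corollary 1

*Proof of Corollary 1.* For $0<\epsilon\le\epsilon'$, we have

$$
\widehat R(\cdot,\epsilon)\le\widehat R(\cdot,\epsilon')\le(\epsilon'/\epsilon)^2\,\widehat R(\cdot,\epsilon).
$$

Hence $G$ is nondecreasing and continuous on $(0,\infty)$. So $\epsilon\le\epsilon^*$ implies $G(\epsilon)\le\Delta$, and Theorem 1 gives the first part.

For the second part, take the $4m$ points and the strength $\epsilon$ from the proof of Theorem 2, and halve the labels. Let $\omega=1/(200n)$. Draw one of these points uniformly with probability $1-\omega$. With probability $\omega$, draw the point with input $0$ and label $\sqrt{\gamma/\omega}$.

For large $n$, with probability at least $0.99$, the last point is absent from the sample, and the other frequencies are within any prescribed tolerance of $1/(4m)$. Then $\|y\|_n\le1$, and the clean estimator fits all $4m$ points exactly. Its training loss is zero and its testing loss is $\gamma$, so $\Delta=\gamma$. The vector $\theta_\infty/2$ has adversarial training loss at most $\epsilon^2/4\le\gamma$, so $\epsilon\le\epsilon^*$.

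It remains to compare the sampled flows with the uniformly weighted ones. By (2), all of them lie in the unit ball for $t\le1$. If two convex objectives $F,\tilde F$ differ by at most $\delta$ on this ball, then their flows satisfy

$$
\tfrac d{dt}\tfrac12\|\theta-\tilde\theta\|^2\le F(\tilde\theta)-F(\theta)+\tilde F(\theta)-\tilde F(\tilde\theta)\le2\delta .
$$

Thus $D_1(\epsilon)$ is continuous in the frequencies. A small enough tolerance preserves the lower bound of Theorem 2 up to a constant factor. $\square$

### B.5 Proposition 2

*Proof of Proposition 2.* The clean training loss is $\sigma^2/n$ times a chi-square variable with $n-d$ degrees of freedom. The squared estimation error is distributed as $\sigma^2$ times a ratio of independent chi-square variables with $d$ and $n-d+1$ degrees of freedom. Hence the training loss is $(1/2+o_p(1))\sigma^2$, and the testing loss is $(2+o_p(1))\sigma^2$. At $\epsilon=0.4\sigma$, the true coefficient has adversarial training loss at most $(1.96+o_p(1))\sigma^2$. This proves the claims on $\Delta$ and $\epsilon^*$.

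The extreme eigenvalues of $H$ converge to $(1\pm2^{-1/2})^2$ (Bai and Yin, 1993). Given $y$, the last $d-1$ coordinates of $X^*y$ are i.i.d. $\mathcal N(0,\|y\|_n^2/n)$. Thus, with probability tending to 1,

$$
\tfrac1{20}I\preceq H\preceq3I,\qquad\|y\|_n\le1.5,\qquad\|y\|_{1,n}\ge0.7,\qquad\|X^*y\|_1\ge\sqrt d/2 .
$$

Work on this event, fix any $\epsilon>0$, and write $D=D(\epsilon)$. Then $\|w(t)\|\lesssim\sqrt D$ for all $t$. We also have $\|\theta_0(t)-tX^*y\|\lesssim t^2$. By this and (2), there is an absolute constant $t_0\in(0,1)$ such that, for $t\le t_0$,

$$
\|X\theta_\epsilon(t)\|_n\le0.1,\qquad\|\theta_0(t)\|_1\ge t\sqrt d/4 .
$$

Since $N=\|\cdot\|_1$, it follows that

$$
\rho(t)\ge\epsilon\sqrt d\,\big(t/4-C\sqrt D\big)\qquad(t\le t_0). \tag{14}
$$

On the other hand, $\zeta^\top\theta_\epsilon=N(\theta_\epsilon)$, and $\|r\|_{1,n}\ge0.6$ on $[0,t_0]$. Therefore

$$
\tfrac d{dt}\tfrac12\|\theta_\epsilon\|^2=-\langle r,X\theta_\epsilon\rangle_n-\rho\big(\langle\xi,X\theta_\epsilon\rangle_n+\|r\|_{1,n}+\rho\big)\le-\langle r,X\theta_\epsilon\rangle_n-\rho/2 .
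$$

For clean training, $\frac d{dt}\frac12\|\theta_0\|^2=-\langle\bar r,X\theta_0\rangle_n$. Subtracting and integrating gives

$$
\frac12\int_0^{t_0}\rho\le\frac{\|\theta_0(t_0)\|^2-\|\theta_\epsilon(t_0)\|^2}2+\int_0^{t_0}\big(\langle\bar r,X\theta_0\rangle_n-\langle r,X\theta_\epsilon\rangle_n\big)\lesssim\sqrt D .
$$

Combining this with (14), either $\sqrt D\ge ct_0$ or $\epsilon\sqrt d\lesssim\sqrt D$. In both cases, $D\ge c\min\{1,d\epsilon^2\}$. $\square$
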